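# Nonparametric Bayes Risk Estimation from One Nearest Neighbor in Each Class

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Bayes risk is often estimated by averaging a conditional risk computed from $k$-nearest neighbor density estimates. Consistency of this average requires $k$ to grow with the sample size $n$, and the classical results for fixed $k$ give only bounds. It is shown here that the distances from each sample to one nearest neighbor in each class asymptotically determine the Bayes risk itself. An estimate with no further smoothing parameter is built from the distances to the $k$th neighbors. It is consistent for arbitrary densities on $\mathbb R^d$, any finite number of classes, any loss matrix, and any $k=o(n)$, including $k=1$. For Hölder densities of order $\beta\le1$, bounded away from zero on a torus, and for $k\le n^{3/4}$, its mean absolute error is at most of order $\varepsilon=\{(k+\log n)\log n\}^{-1/2}+(k/n)^{\beta/d}$. For two classes and the (0,1) loss, this order is optimal among estimates that use only these distances and the labels and that tolerate perturbations of size $n^{-a}\varepsilon$, for a small fixed $a>0$. The first term is also a lower bound for all sample means of polynomially bounded functions of the exact distances. For two Gaussian classes with a common covariance and $d\le4$, a related estimate of the Bayes error with $k=1$ converges at the rate $n^{-1/2+o(1)}$.**

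## I. Introduction

Consider $M$ pattern classes with positive prior probabilities $\eta_1,\dots,\eta_M$ and densities $f_1,\dots,f_M$ on $\mathbb R^d$. Put $g_j=\eta_jf_j$, and let $p(x)$ be the vector of posterior probabilities $g_j(x)/\sum_lg_l(x)$. Let $L(i,j)$ be the loss for deciding $j$ when the class is $i$, scaled so that $0\le L\le1$. The smallest possible expected loss is the Bayes risk

$$R_B=E\,\gamma(p(X)),\qquad \gamma(p)=\min_j\sum_{i=1}^ML(i,j)\,p_i .$$

In practice $R_B$ has to be inferred from $n$ labeled samples. Chen and Fu [1] replaced each density by the $k$-nearest neighbor estimate of Loftsgaarden and Quesenberry [2] and averaged the resulting conditional risk by the leave-one-out method. Their estimate converges to $R_B$, whereas the nearest neighbor error only brackets it. The price is that $k$ must tend to infinity, and they warned that the result is sensitive to the choice of $k$.

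This paper shows that a growing $k$ is not needed. For fixed $k$, the logarithm of each density estimate is asymptotically the logarithm of the density plus a noise of known distribution. The estimate of [1], regarded as a function of the weights given to the classes, is therefore a blurred version of a function whose value at the origin is $R_B$. That function satisfies the same Lipschitz condition in every problem, so the blur can be removed without a tuning constant. The results are as follows.

1. The new estimate is consistent for all densities and all $k=o(n)$. A variant needs no knowledge of the dimension and applies in separable metric spaces where small balls obey a local power law (Theorem 2).
2. For Hölder densities bounded away from zero on a torus, and $k\le n^{3/4}$, the error is $O(\varepsilon)$. In particular it is $O(1/\log n)$ for $k=1$ (Theorem 3).
3. In the same setting, with two classes and the (0,1) loss, there are matching lower bounds for the two kinds of estimates described in the abstract (Theorem 4).
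4. For two Gaussian classes with a common covariance and the (0,1) loss, an explicit sample mean with $k=1$ has error $n^{-\min(1/2,\,2/d)+o(1)}$ (Theorem 5).

## II. Nonparametric Procedures Based on Nearest Neighbors

Earlier procedures use either the votes of the neighbors or their distances.

Votes give the bounds of Cover and Hart [3] for fixed $k$, and consistency when $k\to\infty$ and $k/n\to0$ [4]. Counts of edges in a minimal spanning tree also give bounds [5]. A fixed number of votes reveals only finitely many moments of the posterior. For $n$ independent groups of $k$ votes, the best attainable resolution has order $\{k\min(k,\log n)\}^{-1/2}$ [6]–[8], which never falls below $1/k$.

Estimates of the Bayes risk based on densities or density ratios use neighborhoods containing a growing number of samples [1], [9]–[11]. For some other functionals a fixed $k$ is known to suffice, notably the entropy [12] and the Kullback–Leibler divergence [13]. The closest work is that of Ryu *et al.* [14], who remove the gamma noise of the neighbor volumes by an inverse Laplace transform. Their construction requires an integrand that is a Laplace transform, and hence analytic. This excludes the minimum in $\gamma$. Theorem 4(iii) below shows that, for fixed $k$, no uniformly bounded correction can work.

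The idea of inverting the gamma noise is thus taken from [12]–[14]. Deconvolution kernels and their logarithmic rates are classical [15], [16], as are minimum distance fitting of mixtures [17] and inversion inequalities for them [18]. The lower bound uses the moment matching method of [19], [20]. The logarithmic gain over plug-in estimates for large $k$ is known for $L_1$ functionals in other models [19], [21]. What is new here is consistency for the Bayes risk with bounded $k$, and the dependence of the attainable error on $k$. Without assumptions on the distribution, no estimate has a guaranteed rate [22].

## III. Estimation of Bayes Risk by Deconvolution

Let $(X_i,Y_i)$, $i\le n$, be independent labeled samples. Let $D_{ij}$ be the distance from $X_i$ to its $k$th nearest neighbor among the other samples of class $j$, with $D_{ij}=1$ if there are fewer than $k$ of them. With $c_d$ the volume of the unit ball, define

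$$u_{ij}=\log\frac{k}{n\,c_dD_{ij}^d},\qquad q_{ij}=\frac{D_{ij}^{-d}}{\sum_lD_{il}^{-d}}. \tag{1}$$

Thus $u_{ij}$ estimates $\log g_j(X_i)$, and $q_i$ estimates $p(X_i)$. The pair $(Y_i,u_i)$ is called a *row*, and the $n$ rows form the *table*.

For $v\in\mathbb R^M$ write $|v|=\max_j|v_j|$. For a probability vector $p$ let

$$\varphi(p,v)=\gamma\left(\frac{(p_1e^{v_1},\dots,p_Me^{v_M})}{\sum_lp_le^{v_l}}\right),$$

and put

$$H(v)=E\,\varphi(p(X),v),\qquad H_n(v)=\frac1n\sum_{i=1}^n\varphi(q_i,v).$$

Then $H(0)=R_B$, and $H_n(0)$ is the estimate of [1].

Let $\mathcal H$ be the set of functions $F:\mathbb R^M\to[0,1]$ with $|F(v)-F(v')|\le|v-v'|$. For each decision $j$, the derivative of the reweighted expected loss in a direction $h$ is a covariance between $L(\cdot,j)$ and $h$, and so is at most $|h|$ in modulus. Hence $\varphi(p,\cdot)$, $H$ and $H_n$ belong to $\mathcal H$.

Let $G_1,\dots,G_M$ be independent gamma variables of shape $k$ and scale 1, and let $\xi_j=\log(k/G_j)$. The usual bounds for the digamma and trigamma functions give $E\xi_j^2\le3/k$. Stirling's inequality shows that the density of $\sqrt k\,\xi_j$ is at most 1. Define

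$$\mathcal KF(v)=E\,F(v+\xi),\qquad \|F\|_k=\int|F(v)|\prod_{j=1}^M\frac{\sqrt k}{2}e^{-\sqrt k|v_j|}\,dv .$$

The proposed estimate is

$$\hat R_n=\hat F(0),\qquad \hat F\in\arg\min_{F\in\mathcal H}\|\mathcal KF-H_n\|_k . \tag{2}$$

The minimum is attained, since $\mathcal H$ is compact under locally uniform convergence and the criterion is continuous. Among minimizers, one with the least value at the origin is taken. With $k=1$, nothing in (2) remains to be chosen.

*Lemma 1:* Let $k\ge1$, $\ell\ge1$ and $T=\sqrt{\ell(k+\ell)}$. There are a probability density $J$ and a real function $w$ on $\mathbb R$ such that the convolution of $w$ with the law of $\xi_1$ is $J$, and

$$\int|x|J(x)\,dx\le\frac CT,\qquad |w(x)|\le e^{C\ell}\,\frac{\sqrt k}{2}\,e^{-\sqrt k|x|}.$$

Here $C$ is an absolute constant.

*Proof:* Let $\chi$ be the characteristic function of $\xi_1$, and put $\zeta=-iz$. By the Weierstrass product,

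$$\frac1{\chi(z)}=\frac{k^\zeta\,\Gamma(k)}{\Gamma(k+\zeta)}=e^{\kappa\zeta}\prod_{j\ge k}\Big(1+\frac\zeta j\Big)e^{-\zeta/j},$$

where $\kappa=\log k-\Gamma'(k)/\Gamma(k)\in[0,1/k]$. This function is entire.

Let $z=t+iy$ with $|y|\le\sqrt k$, so that $|e^{\kappa\zeta}|\le e$. Every factor of the product has modulus at most $\exp(|\zeta|^2/2j^2)$. The factors with $j\ge\max(k,|\zeta|)$ therefore contribute at most $\exp\{|\zeta|^2/\max(k,|\zeta|)\}$. Other factors occur only if $|\zeta|>k$. Each has modulus at most $e(1+|\zeta|/j)$, and their product is at most $e^{3|\zeta|}$ because $\int_0^1\log(1+1/x)\,dx<2$. Thus

$$\log|1/\chi(z)|\le1+4|\zeta|^2/\max(k,|\zeta|).$$

The right side increases with $|\zeta|$. Put $\sigma^2=k+\ell$, so that $T^2=\ell\sigma^2$. Since $|\zeta|\le|t|+T$ and $\max(k,T)\ge\sigma^2/2$,

$$|1/\chi(z)|\le\exp(1+16\ell+16t^2/\sigma^2). \tag{3}$$

Let $U$ be the sum of four independent uniform variables on $[-1/4,1/4]$, and let $j_0(x)=Ee^{iUx}=\{\sin(x/4)/(x/4)\}^4$. Define

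$$J(x)=c_*\,T\,j_0(Tx)\exp(-\sigma^2x^2/136),$$

where $c_*$ makes the integral 1. Since $1/c_*=\int j_0(x)e^{-x^2/(136\ell)}dx$, the constant $c_*$ is bounded. The first moment bound follows from $\int|x|j_0(x)\,dx<\infty$.

The Fourier transform of $J$ is

$$\hat J(z)=c_*\sqrt{136\pi\ell}\;E\exp\{-34(z+TU)^2/\sigma^2\}.$$

Now $(t+TU)^2\ge t^2/2-T^2$ and $y^2\le\sigma^2$. Together with (3), this gives

$$|\hat J(z)/\chi(z)|\le\exp(C\ell-t^2/\sigma^2),\qquad |y|\le\sqrt k .$$

Let $w$ be the inverse Fourier transform of $\hat J/\chi$. Moving the line of integration to $y=\pm\sqrt k$ gives $|w(x)|\le\sigma e^{C\ell}e^{-\sqrt k|x|}$. Since $\sigma\le\sqrt{k(1+\ell)}$, the stated bound holds with a larger $C$. The convolution has Fourier transform $\hat J$, so it equals $J$. ∎

Put $W(v)=\prod_jw(v_j)$ and $\tilde R_n=\int WH_n$. Unlike $\hat R_n$, this estimate depends on $\ell$. It is a sample mean of a function of the rows, and that function is bounded by $e^{CM\ell}$.

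*Theorem 1:* There is an absolute constant $C_0$ such that, for every table, every $F\in\mathcal H$ and every $\ell\ge1$,

$$|\hat R_n-F(0)|\le\frac{C_0M}{\sqrt{\ell(k+\ell)}}+2e^{C_0M\ell}\,\|H_n-\mathcal KF\|_k . \tag{4}$$

The same bound holds for $\tilde R_n$.

*Proof:* By Fubini's theorem and Lemma 1, $\int W\,\mathcal KF=\int F(v)\prod_jJ(v_j)\,dv$. This is within $CM/T$ of $F(0)$. Also $|\int WF'|\le e^{CM\ell}\|F'\|_k$ for every bounded measurable $F'$. Therefore

$$|\tilde R_n-F(0)|\le CM/T+e^{CM\ell}\|H_n-\mathcal KF\|_k .$$

Apply this to both $F$ and $\hat F$, and use $\|H_n-\mathcal K\hat F\|_k\le\|H_n-\mathcal KF\|_k$. Take $C_0=2C$. ∎

## IV. Asymptotic Properties of $\hat R_n$

Consistency can be proved in a wider setting at little extra cost. Let the sample space be a separable metric space with closed balls $B(x,r)$. Put $\mu_j=\Pr\{X\in\cdot\,,Y=j\}$, $\mu=\sum_j\mu_j$ and $p_j=d\mu_j/d\mu$. The *local power law* is said to hold if, for $\mu$-almost every $x$, there are $s(x),c(x)\in(0,\infty)$ with

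$$\lim_{r\to0}\mu_j(B(x,r))/r^{s(x)}=c(x)\,p_j(x),\qquad j=1,\dots,M. \tag{5}$$

By Lebesgue's differentiation theorem, (5) holds with $s=d$ for arbitrary densities on $\mathbb R^d$. By that of Besicovitch, it also holds for finite mixtures of densities on smooth compact submanifolds of positive, possibly different, dimensions.

When the dimension is unknown, put $D_i=\min_jD_{ij}$ and replace $d$ in the definition of $q_i$ by

$$\hat s_i=\log(n/k)/\log(1/D_i), \tag{6}$$

with $\hat s_i=1$ if $D_i\ge1$.

*Theorem 2:* Let $k=k_n\ge1$ satisfy $k/n\to0$. Suppose either that the classes have densities on $\mathbb R^d$ and (1) is used, or that (5) holds and (6) is used. Then $\hat R_n\to R_B$ in probability and in the mean of every order.

*Proof:* It suffices to show that

$$E\|H_n-\mathcal KH\|_k\to0. \tag{7}$$

Indeed, (4) with $F=H$ then gives $\limsup E|\hat R_n-R_B|\le C_0M/\ell$ for every $\ell$, and $\hat R_n$ is bounded. By passing to subsequences, it may be assumed that $k$ is constant or tends to infinity. In the case of densities read $\hat s_i=d$ below.

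Put $\tau_{ij}=(n/k)\,c(X_i)D_{ij}^{s(X_i)}$. Condition on $X_1=x_1$ and $X_2=x_2$. These points are almost surely distinct, since (5) excludes atoms. For fixed $t$ and large $n$, the event $\tau_{ij}\le t$ says that at least $k$ other samples of class $j$ lie in a certain shrinking ball about $x_i$. By (5), the $\mu_j$-measure of that ball is $(k/n)\{tp_j(x_i)+o(1)\}$.

Suppose that $k$ is constant. The balls about $x_1$ and $x_2$ are eventually disjoint. By the Poisson limit of the multinomial distribution, the counts for $i=1,2$ and $j\le M$, at any finitely many values of $t$, converge jointly to those of independent Poisson processes of rates $p_j(x_i)$. Hence

$$(1/\tau_{ij})_{i\le2,\,j\le M}\ \Rightarrow\ \big(p_j(x_i)\exp\xi^{(i)}_j\big)_{i\le2,\,j\le M},$$

where $\xi^{(1)},\xi^{(2)}$ are independent copies of $\xi$.

In particular $\log\min_j\tau_{ij}$ is bounded in probability, so $\hat s_i\to s(x_i)$ in probability. Since $q_{ij}$ is proportional to $\tau_{ij}^{-\hat s_i/s(x_i)}$, the pair $\varphi(q_i,v)$, $i=1,2$, converges in law to the pair $\varphi(p(x_i),v+\xi^{(i)})$. Bounded convergence and exchangeability give

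$$EH_n(v)\to\mathcal KH(v),\qquad EH_n(v)^2\to\{\mathcal KH(v)\}^2 .$$

Thus $E|H_n(v)-\mathcal KH(v)|\to0$ for each $v$, and integration yields (7).

Suppose that $k\to\infty$. The counts divided by $k$ converge in probability, so $1/\tau_{1j}\to p_j(x_1)$. As before, $\hat s_1\to s(x_1)$, and so $q_1\to p(x_1)$ in probability. It follows that $E|H_n(0)-H(0)|\to0$. Since $H_n,H\in\mathcal H$,

$$\|H_n-\mathcal KH\|_k\le|H_n(0)-H(0)|+O(Mk^{-1/2}),$$

which again gives (7). ∎

For rates, let the sample space be the flat torus $\mathbb R^d/\mathbb Z^d$, which removes boundary effects. For $0<\beta\le1$, let $\mathcal F(\beta,A)$ be the set of problems with

$$1/A\le g_j\le A,\qquad |g_j(x)-g_j(x')|\le A\|x-x'\|^\beta .$$

In the rest of this section and in Section V, $1\le k\le n^{3/4}$ and

$$\varepsilon=\frac1{\sqrt{(k+\log n)\log n}}+\Big(\frac kn\Big)^{\beta/d},\qquad \Lambda=\log^2n,\qquad b=\frac\beta{9d}.$$

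Constants, and the meaning of "large $n$," depend only on $M,d,\beta,A$ and the exponent $a$ introduced below. Note that

$$n^{-1/2}\le n^{-1/8}k^{-1/2},\qquad k^{-1/2}\le2\varepsilon\log n. \tag{8}$$

Let $\bar u_j(x)$ be the logarithm of the mean of $g_j$ over the ball about $x$ of $\mu_j$-measure $k/n$. Define the standardized residuals $z_i=\sqrt k\,\{u_i-\bar u(X_i)\}$.

*Lemma 2:* For large $n$ and every problem in $\mathcal F(\beta,A)$, the following hold.

i) $\Pr\{|z_1|>\Lambda\}\le n^{-3}$ and $\Pr\{\sqrt k|\xi|>\Lambda\}\le n^{-3}$.

ii) If $\psi(x,y,z)$ is measurable, bounded by 1, and 1-Lipschitz in $z$, then

$$E\Big|\frac1n\sum_i\psi(X_i,Y_i,z_i)-E\psi(X,Y,\sqrt k\,\xi)\Big|\le n^{-b},$$

where $\xi$ is independent of $(X,Y)$.

*Proof:* Define $r$ by $c_dr^d=A\Lambda k/n$. Then $r\le n^{-1/(4d)+o(1)}$, and every ball of radius $r$ has $\mu_j$-measure at least $\Lambda k/n$.

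For $t\le\Lambda k/n$, let $V(t)$ be the volume of the ball about $x$ of $\mu_j$-measure $t$. The derivative $d\log V/d\log t$ is the mean of $g_j$ over the ball divided by its mean over the bounding sphere. It therefore equals $1+O(r^\beta)$. Consequently, if the $k$th class-$j$ neighbor of $X_i$ is reached at $\mu_j$-measure $G_{ij}/n$, and $G_{ij}\le\Lambda k$, then

$$z_{ij}=\{1+O(r^\beta)\}\sqrt k\,\log(k/G_{ij}). \tag{9}$$

i) Put $s=\Lambda/(2\sqrt k)$. A ball of $\mu_j$-measure $t$ contains a binomial $(n-1,t)$ number of other class-$j$ samples. By Chernoff's bounds, the ball of measure $k(1+s)/n$ contains at least $k$ of them, and the ball of measure $ke^{-s}/n$ contains fewer than $k$, except with probability

$$2\exp\{-ck\min(s,s^2)\}\le2e^{-c'\Lambda}.$$

Outside this event $G_{ij}\le\Lambda k$ and $\sqrt k|\log(k/G_{ij})|\le\Lambda/2$. Now apply (9). The same bounds for Poisson counts give the statement for $\xi$.

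ii) Condition on the first two samples. Except with probability $O(r^d)$, the balls of radius $r$ about $X_1$ and $X_2$ are disjoint. Their union has probability $\vartheta=O(r^d)$.

The total variation distance between the binomial $(N,\vartheta)$ and Poisson $(N\vartheta)$ laws is at most $\vartheta$ [23]. The other $n-2$ samples, restricted to the two balls, can therefore be coupled to independent Poisson processes of intensities $ng_j$, with failure probability at most $3\vartheta$.

For these processes the $2M$ variables $G_{ij}$ agree with independent gamma variables of shape $k$, unless one of the latter exceeds $\Lambda k$. By (9) and $E\xi_j^2\le3/k$, the variables $\psi(X_i,Y_i,z_i)$, $i=1,2$, are then within $O(r^\beta)$ in mean of two independent copies of $\psi(X,Y,\sqrt k\,\xi)$.

On expanding the square, the mean square of the deviation in ii) is at most $4/n+O(r^\beta)$. Its square root is at most $n^{-\beta/(8d)+o(1)}\le n^{-b}$. ∎

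Errors in the recorded distances will be allowed. Define the distance between two tables by

$$\operatorname{dist}(\mathcal T,\mathcal T')=\min_\pi\frac1n\sum_i\Big(|u_i-u'_{\pi(i)}|+\mathbf 1\{Y_i\ne Y'_{\pi(i)}\}\Big),$$

where $\pi$ ranges over permutations. For a function $\Psi$ of the table, the *error at tolerance $\delta$* is

$$e_\delta(\Psi)=E\sup\{|\Psi(\mathcal T')-R_B|:\operatorname{dist}(\mathcal T,\mathcal T')\le\delta\}.$$

Here $\mathcal T$ is the observed table, and outer expectation is used if necessary. This quantity is at least the mean absolute error.

*Theorem 3:* Let $a>0$ and $\delta=n^{-a}\varepsilon$. For large $n$, all $1\le k\le n^{3/4}$, and every problem in $\mathcal F(\beta,A)$,

$$E|\hat R_n-R_B|\le e_\delta(\hat R_n)\le C\varepsilon .$$

For a suitable $\ell$, the same bound holds for $\tilde R_n$, which is then a sample mean of a function bounded by $n^a$.

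*Proof:* Write $\Phi(u)=\varphi((1/M,\dots,1/M),u)$, so that $\varphi(q_i,v)=\Phi(u_i+v)$. Let $F(v)=E\Phi(\bar u(X)+v)$. Then $F\in\mathcal H$. Since $|\bar u_j-\log g_j|\le C(k/n)^{\beta/d}$,

$$|F(0)-R_B|\le C(k/n)^{\beta/d}.$$

Comparing $H_n$ with $\mathcal KF$, rather than $\mathcal KH$, keeps this bias from being amplified in (4).

Fix $v$, and let $\psi(x,z)$ be the truncation to $[-1,1]$ of

$$\frac{\sqrt k}{\Lambda}\big\{\Phi(\bar u(x)+v+z/\sqrt k)-\Phi(\bar u(x)+v)\big\}.$$

The truncation has no effect when $|z|\le\Lambda$. Hence, when $|z_i|\le\Lambda$,

$$\Phi(u_i+v)=\Phi(\bar u(X_i)+v)+\Lambda k^{-1/2}\psi(X_i,z_i).$$

The first terms on the right are independent and bounded. Lemma 2 and (8) therefore give

$$E|H_n(v)-\mathcal KF(v)|\le n^{-1/2}+\Lambda k^{-1/2}n^{-b}+2n^{-3}\le n^{-b/2}k^{-1/2}. \tag{10}$$

Moving the table by $\delta$ changes $H_n$ by at most $\delta$, uniformly in $v$. By (4),

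$$e_\delta(\hat R_n)\le\frac{C_0M}{\sqrt{\ell(k+\ell)}}+2e^{C_0M\ell}\big(n^{-b/2}k^{-1/2}+\delta\big)+C\Big(\frac kn\Big)^{\beta/d}.$$

Choose $\ell$ so that $e^{C_0M\ell}=n^{\min(a,\,b/4)}$. By (8), every term is $O(\varepsilon)$. The argument for $\tilde R_n$ is identical. ∎

*Corollary 1:* On $\mathcal F(\beta,A)$, the mean absolute error of $\hat R_n$ is $O(1/\log n)$ for $k=1$. It is $O\big((n\log n)^{-\beta/(2\beta+d)}\big)$ for $k$ of order $n^{2\beta/(2\beta+d)}(\log n)^{-d/(2\beta+d)}$.

For comparison, take two classes, the (0,1) loss, and $g_1=g_2=1/2$. By (10), the estimate $H_n(0)$ of [1] is within $o(k^{-1/2})$ in mean of $E\min(Z,1-Z)$, where $Z$ is beta $(k,k)$. Its error is thus of order $k^{-1/2}$, however large $n$ may be.

## V. Limits on the Utilization of the Distances

In this section $M=2$, the loss is the (0,1) loss, and $A\ge4$. All problems used have the form

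$$g_1=(1+\theta)/2,\qquad g_2=(1-\theta)/2,$$

where $\theta$ depends only on the first coordinate of $x$. Then $X$ is uniform and $R_B=(1-\int|\theta|)/2$.

*Lemma 3:* For all integers $k,m\ge1$ there are two problems in $\mathcal F(\beta,A)$, not depending on $n$, with the following properties.

i) They have the same priors, and $|\theta|\le\min(1/2,\sqrt{m/k})$ in both.

ii) Their Bayes risks differ by at least $c/\sqrt{m(k+m)}$.

iii) If $n$ is large, $k\le n^{3/4}$ and $m\le\Lambda$, the exact laws of a row differ by at most $C2^{-m}$ in total variation.

*Proof:* The error $E_m$ of best uniform approximation of $|t|$ on $[-1,1]$ by polynomials of degree $m$ is at least $c/m$ [24]. By the alternation theorem, it is attained with alternating signs at points $t_1<\dots<t_{m+2}$.

The divided difference at these points has alternating coefficients and annihilates polynomials of degree $m$. Its normalized positive and negative parts are probability measures $\nu_0,\nu_1$. They have the same moments up to order $m$, and their integrals of $|t|$ differ by $2E_m$.

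Put $N=64(k+m)$ and $h^2=m/(8eN)$. In problem $e\in\{0,1\}$, let $\theta$ take the constant values $ht_1,\dots,ht_{m+2}$, in this order around the circle, on plateaus of lengths

$$\frac1{4(m+2)}+\frac{\nu_e(\{t_i\})}4 .$$

Join consecutive plateaus, and the last to the first, by linear ramps of a common absolute slope and total length $1/2$. The ramps are the same in both problems, and their slope is at most $8h$. Both problems lie in $\mathcal F(\beta,A)$, and i) holds because the first moments agree. The Bayes risks differ by $hE_m/4$, which gives ii).

For iii), define $r$ by $(n-1)c_dr^d=N$. For large $n$, every plateau is longer than $2r$. By Chernoff's bounds, except with probability $C2^{-m}$ the ball $B(X_1,r)$ contains at least $k$ other samples of each class and fewer than $2N$ other samples in all. The first row is then a function of the *local configuration*, which consists of $Y_1$ and the relative positions and labels of the samples in this ball.

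The positions of $X_1$ within distance $r$ of a ramp contribute equally to the law of the local configuration in the two problems. The difference of the two laws is therefore

$$\frac14\int Q_{ht}\,d(\nu_1-\nu_0)(t),$$

where $Q_\theta$ is the law for a constant value $\theta$.

Under $Q_\theta$, the law of the positions does not depend on $\theta$. Given the positions, suppose there are $N'\le2N$ labels, counting $Y_1$, and code them as $y_l=\pm1$. Their density with respect to fair signs is $\prod_l(1+\theta y_l)$. Expand this product and use the orthogonality of products of fair signs. The difference of the two mixed densities has squared $L_2$ norm at most

$$4\sum_{j>m}\binom{N'}jh^{2j}\le4\sum_{j>m}\Big(\frac{2eNh^2}m\Big)^j=4\sum_{j>m}4^{-j}.$$

Its $L_1$ norm is thus at most $C2^{-m}$. Adding the exceptional probabilities proves iii). ∎

*Theorem 4:* Let $M=2$ and $A\ge4$, with the (0,1) loss. In i) and ii), $n$ is large and $1\le k\le n^{3/4}$.

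i) For every $a>0$ there is $c>0$ such that every measurable $\psi$ with $|\psi|\le n^a$ satisfies

$$\sup_{\mathcal F(\beta,A)}E\Big|\frac1n\sum_i\psi(Y_i,u_i)-R_B\Big|\ge\frac c{\sqrt{(k+\log n)\log n}} .$$

ii) If $0<a\le\beta/(90d)$ and $\delta=n^{-a}\varepsilon$, every function $\Psi$ of the table satisfies

$$\sup_{\mathcal F(\beta,A)}e_\delta(\Psi)\ge c\,\varepsilon .$$

iii) If $k$ is fixed and the functions $\psi_n$ are uniformly bounded, there is a problem in $\mathcal F(\beta,A)$ for which $n^{-1}\sum_i\psi_n(Y_i,u_i)$ does not converge in probability to $R_B$.

*Proof:* For the two problems of Lemma 3, the expectations of a sample mean differ by at most $C2^{-m}\sup|\psi|$. With $m=\lceil(a+2)\log_2n\rceil$, this is negligible compared with the difference of the Bayes risks, and i) follows.

For iii), take a fixed $m$ so large that $C2^{-m}\sup_n\sup|\psi_n|$ is smaller than the difference of the risks. The two expectations cannot then both converge to the respective risks. Since the sample means are bounded, convergence in probability fails for one of the problems.

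For ii), two pairs of problems are used, one for each term of $\varepsilon$. Below, a scalar added to a vector is added to each coordinate.

*First pair.* Take the problems of Lemma 3 with $m=\lceil\log_2n\rceil$. In each, put $\alpha(x)=\sqrt k\,\{\bar u(x)+\log2\}$. By Lemma 3(i), $|\alpha|\le2\sqrt m\le\Lambda$.

*Second pair.* Let $\rho(t)$ be the mean of $\cos(ty_1)$ over the unit ball. It is 1-Lipschitz, and it vanishes at the first positive zero $t_*$ of the Bessel function of order $d/2$. Define $r_0$ by $c_dr_0^d=2k/n$. Let $\omega$ be the multiple of $2\pi$ nearest to $t_*/r_0$, and put $h=\omega^{-\beta}$.

Take $\theta=0$ and $\theta=h\cos(\omega x_1)$. Both problems lie in $\mathcal F(\beta,A)$ and have priors $1/2$. Their risks differ by $h/\pi$, which is of order $(k/n)^{\beta/d}$.

A ball of $\mu_j$-measure $k/n$ has radius $r'=r_0\{1+O(h)\}$. The mean of $h\cos(\omega x_1)$ over it has modulus at most $h|\rho(\omega r')|\le Ch(r_0+h)$. Hence $|\bar u+\log2|\le n^{-b}\varepsilon$ in both problems. For this pair put $\alpha=0$.

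*Matching the tables.* In either pair, set $s_i=z_i+\alpha(X_i)$. Then

$$|u_i+\log2-s_i/\sqrt k|\le n^{-b}\varepsilon. \tag{11}$$

Draw independent tables $\mathcal T_0,\mathcal T_1$ from the two problems of the pair. By Lemma 2(i), with probability at least $1-2n^{-2}$ all the $s_i$ of both tables lie in $[-2\Lambda,2\Lambda]^2$. Cover this set by disjoint squares of side $n^{-b/8}$. Call the product of a label and a square a *cell*. There are $O(\Lambda^2n^{b/4})$ cells.

The indicator of a cell lies between two functions with values in $[0,1]$ and Lipschitz constant $n^{b/2}$. They can be chosen to differ only within distance $n^{-b/2}$ of the boundary of the square. Apply Lemma 2(ii) to these functions multiplied by $n^{-b/2}$, and recall that $\sqrt k\,\xi_j$ has density at most 1. It follows that the relative frequency of a cell among the $(Y_i,s_i)$ is within $Cn^{-b/2}$ in mean of

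$$\Pr\{(Y,\sqrt k\,\xi+\alpha(X))\text{ lies in the cell}\}. \tag{12}$$

For the second pair, (12) is the same in both problems. For the first pair, $s_i$ is the same function of $u_i$ in both problems, so the expected frequencies agree within $C/n$ by Lemma 3(iii). The two values of (12) then agree within $Cn^{-b/2}$. In both cases, the sum $S$ over all cells of the absolute differences of relative frequencies satisfies $ES\le C\Lambda^2n^{-b/4}$.

Match the rows of the two tables first within cells, then within labels, and finally arbitrarily. At most $nS$ pairs remain after the first stage. The number $N_*$ of pairs in the last stage is the absolute difference of the class-1 counts. Since the priors agree, $EN_*\le\sqrt n$. On the event above, (11) gives

$$\operatorname{dist}(\mathcal T_0,\mathcal T_1)\le2n^{-b}\varepsilon+k^{-1/2}(n^{-b/8}+4\Lambda S)+N_*/n .$$

By (8), the right side has expectation at most $n^{-b/9}\varepsilon$ for large $n$. Since $a\le b/10$, Markov's inequality gives $\operatorname{dist}(\mathcal T_0,\mathcal T_1)\le\delta$ with probability at least $1/2$.

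On that event $\mathcal T_1$ is an admissible perturbation of both tables. The two suprema defining $e_\delta(\Psi)$ then add up to at least the difference of the Bayes risks. In one of the problems, therefore, $e_\delta(\Psi)$ is at least a quarter of that difference. Using the pair that corresponds to the larger term of $\varepsilon$ proves ii). ∎

Theorems 3 and 4(ii) show that, at the stated tolerance, the minimax error based on the table has exact order $\varepsilon$, and that (2) attains it. The lower bounds do not cover arbitrary functions of the exact table. Such functions might exploit arithmetic relations among the distances in different rows.

## VI. Gaussian Data

The logarithmic rate for $k=1$ describes the worst case. For Gaussian classes of the kind simulated in [1], one neighbor per class gives much more.

Let $M=2$ and $k=1$, with the (0,1) loss and the Euclidean distance on $\mathbb R^d$. Put $\phi(t)=1/(1+e^{|t|})$ and $\hat\phi(s)=\int\phi(t)\cos(st)\,dt$. With $T=(\log n)^{3/4}$, define

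$$\psi_n(t)=\frac1\pi\int_0^T\hat\phi(s)\,\frac{\sinh\pi s}{\pi s}\cos(st)\,ds,$$

$$R_n^*=\frac1n\sum_i\psi_n(t_i),\qquad t_i=d\log\frac{D_{i2}}{D_{i1}} .$$

No parameter of the classes enters this definition.

*Theorem 5:* Suppose that the two classes are Gaussian with distinct means and a common nonsingular covariance. Then, with $\kappa=\min(1/2,\,2/d)$,

$$E|R_n^*-R_B|\le n^{-\kappa+o(1)} .$$

*Proof:* Let $\lambda=\log(g_1/g_2)$, so that $R_B=E\phi(\lambda(X))$. In each class $\lambda(X)$ is normal with the same variance $\Delta^2>0$. Hence $|Ee^{is\lambda(X)}|\le e^{-\Delta^2s^2/2}$.

Since $\phi$ is integrable and $\phi'$ has bounded variation, $|\hat\phi(s)|\le C/(1+s^2)$. The variable $\xi_1-\xi_2$ has characteristic function $\pi s/\sinh\pi s$. Fourier inversion gives

$$E\psi_n(\lambda(X)+\xi_1-\xi_2)=R_B+O(e^{-\Delta^2T^2/2})=R_B+O(1/n). \tag{13}$$

Moreover $|\psi_n|$ and $|\psi_n'|$ are at most $Ce^{\pi T}=n^{o(1)}$.

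Fix a small $\tau>0$. Put $f=g_1+g_2$, $g=\min(g_1,g_2)$ and $\mathcal G=\{g\ge n^{-1+\tau}\}$. For a large $C$, the ball $\|x\|\le C\sqrt{\log n}$ contains $\mathcal G$ and has probability at least $1-1/n$. On this ball $f\le n^{o(1)}g$, because $\lambda$ is affine. Thus $\Pr\{X\notin\mathcal G\}\le n^{-1+\tau+o(1)}$.

For $x\in\mathcal G$ define $r(x)$ by $c_dr(x)^d=\log^2n/(ng(x))$. Then $r(x)\le n^{-\tau/d+o(1)}$, and the densities change only by factors $1+o(1)$ over such distances. Hence $B(x,3r(x))$ has probability $n^{-1+o(1)}$, and it contains every $x'\in\mathcal G$ for which $B(x',r(x'))$ meets $B(x,r(x))$. By Taylor's formula and symmetry, the mean of $g_j$ over a ball about $x$ of radius at most $r(x)$ is $g_j(x)\{1+O(r(x)^2\log n)\}$.

Apply the Poisson coupling in the proof of Lemma 2 to the balls $B(X_i,r(X_i))$, $i=1,2$. Each ball contains both classes except with probability $O(n^{-2})$. Thus $(t_1,t_2)$ agrees with an independent pair except with probability $n^{-1+\tau+o(1)}$. It follows that

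$$\operatorname{Var}R_n^*\le n^{-1+\tau+o(1)} .$$

Outside an event of the same order of probability,

$$t_1=\lambda(X_1)+\xi_1-\xi_2+O(r(X_1)^2\log n).$$

Since $r\le1$ on $\mathcal G$ and $\kappa d\le2$,

$$E[r(X)^2;X\in\mathcal G]\le E[r(X)^{\kappa d};X\in\mathcal G]\le n^{-\kappa+o(1)}\int f^{1-\kappa},$$

and the last integral is finite. By (13), the bias of $R_n^*$ is at most $n^{-\kappa+o(1)}+n^{-1+\tau+o(1)}$. Since $\tau$ is arbitrary, the theorem follows. ∎

## VII. Conclusions

Consistent estimation of the Bayes risk does not require consistent estimates of the densities or of the posteriors. For arbitrary densities, the distances to one neighbor in each class suffice, and no constant has to be tuned. The number of neighbors affects only the speed of convergence. Theorems 3 and 4 determine that speed for Hölder densities bounded away from zero on a torus, within the stated kinds of estimates. Whether an arbitrary function of the exact distances can do better remains open.

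Both applications suggested in [1] can therefore be carried out with $k=1$.

*1) Selection of Features:* Suppose that finitely many feature sets are compared and that the classes have densities on each. By Theorem 2, the set with the smallest $\hat R_n$ has the smallest Bayes risk with probability tending to one. For two classes only the nearest hit and the nearest miss of each sample are needed, as in the Relief procedure [25].

*2) Separability of Two Populations:* With equal priors and the (0,1) loss, $1-2R_B$ is the total variation distance between the two densities. Thus $1-2\hat R_n$ is a consistent estimate of that distance for every fixed $k$.
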